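# STRONG CONSISTENCY OF BAYESIAN ESTIMATES: A SHORT PROOF OF THE SINGULARITY CRITERION

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Preliminaries
3. The consistency criterion for a denumerable parameter set
4. A property of conditional losses
5. An example with infinite entropy
6. Parameters with uncountably many values
7. Conclusion

References

## 1. INTRODUCTION

An observer who is uncertain about a parameter of a system hopes that the uncertainty will disappear as measurements accumulate. In the Bayesian description, this means that the posterior mean should approach the true value and the posterior distribution should concentrate on it.

Yashin (1983, Theorem 4), continuing Yashin (1981), characterized this behavior for a parameter with denumerably many values and a general continuous-time observation process. He assumed that the conditional laws of the observations are equivalent on every bounded time interval. His theorem then asserts the equivalence of four properties: consistency of the posterior mean, consistency of the posterior probabilities, pairwise singularity of the conditional laws, and an entropy identity. The proof uses limits of likelihood ratios, Lebesgue decompositions for which it refers to Kabanov et al. (1978), and Lévy's convergence theorem.

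The shortest alternative known to me follows Doob (1949): show that the complete record of observations determines the parameter, then quote Lévy's theorem. Miller (2018) gives a detailed account, and Choi and Ramamoorthi (2008, Section 7.2) relate this argument to singularity. Brand and Hendrey (2019) apply Lévy's theorem to discrete problems, and also work with the posterior loss of the true value. In this route, the quotation carries the whole difficulty. When the parameter is an indicator, the implication from singularity to consistency is Lévy's zero-one law itself.

This paper gives a proof that quotes no martingale convergence theorem. On the event where the parameter takes a given value, one nonnegative loss controls both the error of the mean and the errors of all the posterior probabilities. Singularity makes this loss vanish on an observable event, and a single inequality then sends its conditional expectation to zero there.

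The ingredients of that inequality are classical. Splitting an event by the first passage over a level is the device behind the maximal inequality of Ville (1939) and Doob. Extending a first-passage inequality from an algebra to a σ-algebra is the method of Andersen and Jessen (1948), the closest precedent for Lemma 1 below. The lemma is a special case of Lévy's theorem and an analogue of the fact that a singular measure has derivative zero almost everywhere (Rudin 1987, Chapter 7). Kleijn (2016, Lemma 2.2) has a related bound at a fixed time. The contribution here is the reduction of Yashin's whole theorem to this one-sided case.

The proof does not need local equivalence. It also exposes a necessary correction: the entropy identity implies consistency when the prior entropy is finite, but this implication fails in some model for every prior of infinite entropy. We prove all the other implications without an entropy restriction, and give a form of the identity that characterizes consistency in both cases. The parameter is integrable throughout, as it is in Yashin's paper.

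## 2. PRELIMINARIES

Let $\beta$ be an integrable real random variable on $(\Omega,\mathcal H,P)$. Let $(\bar{\mathcal H}_t)_{t\ge0}$ be a nondecreasing right-continuous family of sub-σ-algebras of $\mathcal H$, and put
$$\bar{\mathcal H}=\bar{\mathcal H}_\infty=\sigma\Big(\bigcup_{t\ge0}\bar{\mathcal H}_t\Big).$$
For an observation process $\xi$ one takes $\bar{\mathcal H}_t=\bigcap_{u>t}\sigma\{\xi_s,\ s\le u\}$. We write $I(C)$ for the indicator of $C$ and $E(X;C)$ for $E[XI(C)]$. The abbreviation "a.s." refers to $P$.

**Definition 1.** The Bayesian estimate $\bar\beta_t=E(\beta\mid\bar{\mathcal H}_t)$ is *strongly consistent* if $\bar\beta_t\to\beta$ a.s. as $t\to\infty$.

An almost sure limit over real $t$ presupposes a choice of versions. As usual, the statements below refer to versions of the posterior mean and posterior probabilities whose paths are a.s. right-continuous. This convention is used only to pass from rational to real times.

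Apart from elementary properties of integrals and conditional expectations, the proof needs one fact.

**Monotone class theorem** (Halmos 1950, Section 6). *If a family of sets contains an algebra and is closed under limits of increasing and of decreasing sequences, then it contains the σ-algebra generated by that algebra.*

## 3. THE CONSISTENCY CRITERION FOR A DENUMERABLE PARAMETER SET

Suppose that $\beta$ takes finitely or countably many distinct values $\beta_j$, with probabilities $p_j>0$. Put
$$P^j=P(\,\cdot\mid\beta=\beta_j),\qquad J_0=-\sum_jp_j\ln p_j,$$
$$\pi_j(t)=P(\beta=\beta_j\mid\bar{\mathcal H}_t),\qquad 0\le t\le\infty .$$
Let $\bar P_t$ and $\bar P^j_t$ be the restrictions of $P$ and $P^j$ to $\bar{\mathcal H}_t$, and write $\bar P^j=\bar P^j_\infty$. Since $p_jP^j(C)=E(\pi_j(t);C)$ for $C\in\bar{\mathcal H}_t$,
$$\bar\Lambda^j_t:=\frac{d\bar P^j_t}{d\bar P_t}=\frac{\pi_j(t)}{p_j},\qquad 0\le t\le\infty. \tag{1}$$
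Let $\bar\Lambda_\infty(\beta)$ and $p(\beta)$ be the random variables equal to $\bar\Lambda^j_\infty$ and $p_j$ on $\{\beta=\beta_j\}$.

Yashin's conditions, with his lettering, are:

(A) $\bar\beta_t\to\beta$ a.s.

(B) $\pi_j(t)\to I(\beta=\beta_j)$ a.s., for every $j$.

(C) $\bar P^k_t\sim\bar P^j_t$, for all $k,j$ and all $t<\infty$.

(D) $\bar P^k\perp\bar P^j$, for all $k\ne j$.

(E) $E\ln\bar\Lambda_\infty(\beta)=J_0$.

We add the form of (E) in which both sides are brought under one expectation:

(E₀) $E\ln\big[p(\beta)\bar\Lambda_\infty(\beta)\big]=0$.

**Theorem 1.** *Let $\beta$ be integrable and take finitely or countably many values. Whether or not* (C) *holds,*
$$(\mathrm A)\Leftrightarrow(\mathrm B)\Leftrightarrow(\mathrm D)\Leftrightarrow(\mathrm E_0)\Rightarrow(\mathrm E).$$
*If $J_0<\infty$, all five of these conditions are equivalent.*

**Theorem 1′.** *The same assertions hold for a discrete-time filtration $(\bar{\mathcal H}_n)_{n\ge0}$.*

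Theorem 1′ follows from Theorem 1 by keeping the filtration and the estimates constant on each interval $[n,n+1)$. The proof of Theorem 1 rests on one lemma.

## 4. A PROPERTY OF CONDITIONAL LOSSES

**Lemma 1.** *Let $X\ge0$ be integrable and vanish a.s. on an event $S\in\bar{\mathcal H}$. Then $X_t=E(X\mid\bar{\mathcal H}_t)\to0$ a.s. on $S$, as $t\to\infty$ through the rationals.*

**Proof.** All times in this proof are rational. Fix $\varepsilon>0$ and put $G=\{\limsup_{t\to\infty}X_t>\varepsilon\}$. We claim that
$$\varepsilon P(C\cap G)\le E(X;C),\qquad C\in\bar{\mathcal H}. \tag{2}$$

First let $C\in\bar{\mathcal H}_s$ and $s\le t_1<\dots<t_n$. Let $C_r\in\bar{\mathcal H}_{t_r}$ be the part of $C$ on which $t_r$ is the first of these times with $X_t>\varepsilon$. The sets $C_r$ are disjoint, so
$$\varepsilon P\big(C\cap\{\max_rX_{t_r}>\varepsilon\}\big)\le\sum_rE(X_{t_r};C_r)=\sum_rE(X;C_r)\le E(X;C).$$
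Letting the finite set of times increase to all rationals $t\ge s$ gives (2) on the algebra $\bigcup_s\bar{\mathcal H}_s$. Both sides of (2) are finite measures in $C$, so the monotone class theorem extends it to $\bar{\mathcal H}$.

Taking $C=S$ gives $P(S\cap G)=0$. Apply this with $\varepsilon=1,\frac12,\frac13,\dots$ ∎

**Proof of Theorem 1.**

**(D) ⇒ (A) and (B).** Fix $j$. For each $k\ne j$ choose $\Gamma_k\in\bar{\mathcal H}$ with $P^j(\Gamma_k)=1$ and $P^k(\Gamma_k)=0$. Then $S=\bigcap_{k\ne j}\Gamma_k$ coincides a.s. with $\{\beta=\beta_j\}$. The integrable loss
$$X=|\beta-\beta_j|+I(\beta\ne\beta_j)$$
therefore vanishes a.s. on $S$. Almost surely, for all rational $t$,
$$|\bar\beta_t-\beta_j|+\big(1-\pi_j(t)\big)\le E(X\mid\bar{\mathcal H}_t).$$
By Lemma 1, a.s. on $\{\beta=\beta_j\}$ we have $\bar\beta_t\to\beta_j$ and $\pi_j(t)\to1$ along the rationals. Hence also $0\le\pi_k(t)\le1-\pi_j(t)\to0$ for $k\ne j$. Right-continuity gives the same limits along real $t$. As there are only countably many $j$, (A) and (B) follow.

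**(A) ⇒ (D).** The events $S_j=\{\lim_n\bar\beta_n=\beta_j\}$, with $n$ running over the integers, are disjoint and belong to $\bar{\mathcal H}$. By (A), $P^j(S_j)=1$.

For the remaining implications put $\rho=p(\beta)\bar\Lambda_\infty(\beta)$. By (1), $\rho=\pi_j(\infty)$ on $\{\beta=\beta_j\}$. Thus $0\le\rho\le1$ a.s., and (E₀) says exactly that $\rho=1$ a.s.

**(B) ⇒ (E₀).** By (B), $I(\beta=\beta_j)$ agrees a.s. with an $\bar{\mathcal H}$-measurable variable. So $\pi_j(\infty)=I(\beta=\beta_j)$ a.s., and $\rho=1$ a.s.

**(E₀) ⇒ (D).** The events $S_j=\{\pi_j(\infty)=1\}\in\bar{\mathcal H}$ are a.s. disjoint, because $\sum_j\pi_j(\infty)\le1$ a.s. Since $\rho=1$ a.s., we have $P^j(S_j)=1$ for every $j$. Hence $P^k(S_j)=0$ for $k\neq j$.

**(E₀) ⇒ (E), and the converse for $J_0<\infty$.** We have
$$\ln\bar\Lambda_\infty(\beta)=-\ln p(\beta)+\ln\rho,\qquad E[-\ln p(\beta)]=J_0 .$$
If $\rho=1$ a.s., this gives (E). If $J_0<\infty$, it gives $E\ln\bar\Lambda_\infty(\beta)=J_0+E\ln\rho$, so (E) implies (E₀). ∎

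**Remark 1.** One may read $\bar\Lambda^j_\infty$ as $\lim_t\bar\Lambda^j_t$ rather than as the density on $\bar{\mathcal H}$. The proof covers that reading without having to identify the two. Define $\pi_j(\infty)=\liminf_n\pi_j(n)$ instead. These variables are nonnegative and $\bar{\mathcal H}$-measurable, their sum is at most 1 by Fatou's lemma, and under (B) they equal $I(\beta=\beta_j)$. Nothing else about them was used.

**Remark 2.** To compare this proof with Doob's route, one must supply that route with a proof of Lévy's theorem. There are three familiar ones.

- The upcrossing proof establishes a crossing inequality, deduces that a limit exists, proves uniform integrability, and identifies the limit by an extension argument.
- The approximation proof uses the maximal inequality, the $L^1$-density of variables measurable at finite times (itself proved by an extension argument), and an estimate transferring convergence from the approximations.
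- The Andersen–Jessen proof extends first-passage inequalities for both the upper and the lower limit, and compares those limits across all rational levels.

Here only one first-passage estimate and one extension remain. The other steps are unnecessary because the loss is nonnegative and its intended limit is zero, so a single upper bound gives both the existence of the limit and its value. This is the sense in which the proof is simpler. The saving is large relative to Yashin's argument and the upcrossing proof, and more modest relative to the last two.

## 5. AN EXAMPLE WITH INFINITE ENTROPY

The condition $J_0<\infty$ is not stated in Yashin (1983, Theorem 4). It is used there when $J_0$ is cancelled in passing from equation (14) to equation (15). The next result shows that no weaker condition on the prior can replace it.

**Proposition 1.** *For every denumerable prior with $E|\beta|<\infty$ and $J_0=\infty$, there is an observation process for which* (C) *and* (E) *hold while* (A), (B) *and* (D) *fail.*

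**Proof.** Choose two indices $a\ne b$ and numbers $\theta_j\in(0,1)$ that are distinct except that $\theta_a=\theta_b$. Put $\theta=\theta_j$ on $\{\beta=\beta_j\}$. Given $\beta$, let $\xi_0,\xi_1,\dots$ be independent Bernoulli variables with success probability $\theta$, and set $\xi_t=\xi_{\lfloor t\rfloor}$.

Every finite binary string has positive probability under every $P^j$, so (C) holds. Since $\bar P^a=\bar P^b$, condition (D) fails, and by Theorem 1 so do (A) and (B).

Now regard $\theta$ as the parameter. It satisfies (D), because by the strong law of large numbers it is a.s. the limiting frequency of successes. The law of the observations given $\theta=\theta_j$ is $\bar P^j$, so the variable $\bar\Lambda_\infty$ formed for $\theta$ equals $\bar\Lambda_\infty(\beta)$ a.s. Theorem 1, applied to $\theta$, shows that $E\ln\bar\Lambda_\infty(\beta)$ is the entropy of $\theta$. Merging two atoms changes only finitely many terms of the entropy series, so this entropy is $\infty=J_0$. Thus (E) holds. ∎

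Such priors exist even for bounded parameters. Take $\beta_j=1/j$ and $p_j$ proportional to $1/(j\ln^2j)$, for $j\ge2$.

## 6. PARAMETERS WITH UNCOUNTABLY MANY VALUES

Lemma 1 also yields the sufficient condition of Yashin (1983, Section 9), where the mixing measure is understood to be the prior. Local equivalence is again unnecessary, and the converse holds. Criteria of this kind go back to Breiman et al. (1964).

For a Borel set $U$ with $P(\beta\in U)>0$, let $\bar P^U$ be the restriction of $P(\,\cdot\mid\beta\in U)$ to $\bar{\mathcal H}$.

**Theorem 2.** *Let $\beta$ be any integrable real random variable. Then $\bar\beta_t$ is strongly consistent if and only if $\bar P^U\perp\bar P^V$ for all disjoint Borel sets $U,V$ of positive prior probability.*

**Proof.** If $\bar\beta_t\to\beta$ a.s., the event $\{\limsup_n\bar\beta_n\in U\}$ has $\bar P^U$-measure 1 and $\bar P^V$-measure 0.

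Conversely, let $a$ be rational. Singularity for the half-lines $(-\infty,a]$ and $(a,\infty)$ gives an event $S\in\bar{\mathcal H}$ that coincides a.s. with $\{\beta\le a\}$. If one half-line has prior probability zero, take $S=\emptyset$ or $S=\Omega$. Apply Lemma 1 to $(\beta-a)^+$ on $S$, and to $(a-\beta)^+$ on its complement. With right-continuity this gives, a.s.,
$$\limsup_t\bar\beta_t\le a\ \text{ on }\{\beta\le a\},\qquad \liminf_t\bar\beta_t\ge a\ \text{ on }\{\beta>a\}.$$
Outside one null set these inequalities hold for all rational $a$, so $\bar\beta_t\to\beta$ a.s. ∎

## 7. CONCLUSION

For an integrable parameter with denumerably many values, inequality (2) leads directly from pairwise singularity to strong consistency of the posterior mean and the posterior probabilities. The converse implications only require naming the separating events. The argument needs no local equivalence, likelihood-ratio limits, Lebesgue decompositions or martingale convergence theorem. The entropy identity (E) characterizes consistency when the prior entropy is finite, and (E₀) does so whatever the entropy.
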